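# Barvinok's formula, Gomory relaxations and the vertices of the integer hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega=\{x\in\mathbf R^n\mid Ax\le b\}$, with $A$ integral, be full-dimensional and pointed, and let its generating function be written, vertex by vertex, as a signed sum of $N$ unimodular terms. We show that the integer hull of $\Omega$ has $O(N)$ vertices, and that they belong to a list of at most $N^{2+o(1)}$ points read from the formula. There is a converse for every pointed full-dimensional rational cone, hence for every Gomory relaxation. The length of its shortest formula agrees, up to constant factors, with both the largest and the average number of vertices of the integer hull of a translate. All constants depend only on $n$. When $n$ is fixed, a formula for the cone within a constant factor of the shortest can be computed in polynomial time.

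Keywords: Integer programming; generating functions; corner polyhedra.

## 1 Introduction

Given $A\in\mathbf Z^{m\times n}$, $b\in\mathbf R^m$ and $c\in\mathbf R^n$, let $\mathbf P$ be the integer program

$$\mathbf P\rightarrow\quad p^*:=\max\{c'x\mid x\in\Omega\cap\mathbf Z^n\},\qquad \Omega:=\{x\in\mathbf R^n\mid Ax\le b\}.\tag{1.1}$$

We assume throughout that $n\ge2$, and that $\Omega$ is full-dimensional and has a vertex. For fixed $n$ and rational data, Barvinok's algorithm [5, 7] treats each tangent cone of $\Omega$ separately and returns in polynomial time an identity

$$\sum_{x\in\Omega\cap\mathbf Z^n}z^x=\sum_{i\in I}\epsilon_i\frac{z^{a_i}}{\prod_{k=1}^n(1-z^{b_{ik}})},\tag{1.2}$$

where $\epsilon_i=\pm1$, $a_i\in\mathbf Z^n$, and each $\{b_{ik}\}_{k=1}^n$ is a basis of $\mathbf Z^n$. Write $N:=|I|$.

Lasserre [16] proposed to read $p^*$ from the leading monomials of the terms in (1.2). This gives an upper bound $\rho^*$, which is exact unless the highest monomials cancel. He also identified the tangent cones with the feasible regions of Gomory relaxations [13]. When cancellation occurs, one may expand the terms further, as in the digging algorithm of De Loera et al. [11], or run a binary search with the methods of Barvinok and Woods [8].

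Lasserre's procedure inspects a bounded number of points per term, whereas every vertex of the integer hull is the unique optimum for some $c$. So we ask: *does the length of Barvinok's formula control the number of vertices of the integer hull, and do the Gomory relaxations determine how short the formula can be?*

The two quantities have been estimated separately, in terms of the size of the data. For the number of vertices, Cook et al. [10] proved the bound $2m^n(6n^2\mathcal L)^{n-1}$, where $\mathcal L$ bounds the size of each inequality. The exponent of $\mathcal L$ is optimal by Bárány, Howe and Lovász [2], and refinements in terms of subdeterminants are given in [14, 19]. For the number of terms, the bounds in [5, 7], and recently in [20], are polynomial in the logarithm of the index of a cone. In the plane, both quantities are governed by continued fractions. In higher dimension we know of no result that compares them on a given polyhedron, and of no algorithm whose output is guaranteed to be nearly shortest.

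We answer both questions positively, with constants that depend on $n$ but not on $m$ or on the size of the data.

- If (1.2) is assembled vertex by vertex, the integer hull has $O(N)$ vertices, each of them in an explicit neighbourhood attached to one of the terms. This solves $\mathbf P$ by inspection whenever it has an optimal solution, with no condition on cancellation (Theorem 3.1).

- The shortest formula for a Gomory relaxation has, up to a constant factor, as many terms as its corner polyhedra have vertices. Here one may take either the worst right-hand side or the average over all of them. For fixed $n$, a formula of that length can be found in polynomial time (Theorem 4.1).

## 2 Notation and preliminaries

### 2.1 Notation and definitions

The transpose of $u$ is $u'$, and $1_S$ is the indicator function of $S$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $n$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

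A *proper cone* is a pointed full-dimensional rational polyhedral cone $K\subset\mathbf R^n$. Its dual $K^*:=\{u\mid u'y\ge0\ \forall y\in K\}$ is again proper. A cone is *unimodular* if it is generated by a basis of $\mathbf Z^n$. The tangent cone of $\Omega$ at a vertex $v$ is written $v+K_v$.

Let $V(\Omega)$ be the number of vertices of the integer hull $\operatorname{conv}(\Omega\cap\mathbf Z^n)$. For a proper cone $K$, the sets $(v+K)\cap\mathbf Z^n$ are finite in number up to integer translations, and we put

$$V_{\max}(K):=\max_{v\in\mathbf R^n}V(v+K),\qquad V_{\rm av}(K):=\int_{[0,1)^n}V(v+K)\,dv.\tag{2.1}$$

### 2.2 Barvinok's formula

A *formula for $v+K$* is any expression of the generating function of $(v+K)\cap\mathbf Z^n$ in the form (1.2). The points $a_i$ are arbitrary, and repeated terms are counted separately. Let $\beta(v+K)$ be the least number of terms in such a formula.

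By Brion's theorem [9], adding one formula for each tangent cone gives the generating function of $\Omega$. We call the result a *Barvinok formula for $\Omega$*. Its least length is $\beta(\Omega):=\sum_v\beta(v+K_v)$.

We use two standard facts [6, 7].

1. Duality preserves linear relations between indicator functions of polyhedral cones. It sends lower-dimensional cones to cones that contain a line.
2. The generating function of a translated rational cone, and the integral $\int_C\mathrm e^{-u'y}du$ over a polyhedral cone $C$, extend to linear maps from indicator functions to rational functions. These maps vanish on cones that contain a line.

Let $d(K)$ be the least number of unimodular cones $U_i$ in an identity

$$1_K=\sum_i\epsilon_i1_{U_i}\quad\text{almost everywhere},\qquad\epsilon_i=\pm1.\tag{2.2}$$

The two sides of (2.2) differ by a linear combination of indicator functions of lower-dimensional cones. Hence a decomposition (2.2) of $K^*$ gives a formula for every translate $v+K$, as in [7]. In that formula, $\{b_{ik}\}_k$ is the basis dual to the generators $\{u_{ik}\}_k$ of $U_i$, and $a_i=\sum_k\lceil u_{ik}'v\rceil b_{ik}$. Therefore

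$$\beta(v+K)\le d(K^*).\tag{2.3}$$

From now on $\{u_{ik}\}_k$ denotes the basis dual to $\{b_{ik}\}_k$, in any formula.

**Lemma 2.1.** *Let $K$ be a proper cone. Every formula for a translate of $K$ satisfies*

$$\int_{K^*}\mathrm e^{-u'y}\,du=\sum_i\frac{\epsilon_i}{\prod_ku_{ik}'y}\tag{2.4}$$

*for all $y\in\mathbf C^n$ such that $\operatorname{Re}y\in\operatorname{int}K$ and no denominator vanishes.*

*Proof.* Take $u\in\operatorname{int}K^*$ with all $u'b_{ik}\ne0$. Substitute $z=\mathrm e^{-tu}$ in the formula, multiply by $t^n$ and let $t\downarrow0$. The left side is a Riemann sum, so

$$\int_K\mathrm e^{-u'y}\,dy=\sum_i\frac{\epsilon_i}{\prod_ku'b_{ik}}.$$

Fix one such vector $u_0$. Let $\theta_{ik}$ be the sign of $u_0'b_{ik}$, let $\theta_i:=\prod_k\theta_{ik}$, and let $K_i$ be generated by the vectors $\theta_{ik}b_{ik}$. Near $u_0$ the right side is the Laplace transform of $\sum_i\epsilon_i\theta_i1_{K_i}$. This function therefore equals $1_K$ almost everywhere.

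By duality, $1_{K^*}=\sum_i\epsilon_i\theta_i1_{K_i^*}$ modulo cones that contain a line. Since $K_i^*$ is generated by the vectors $\theta_{ik}u_{ik}$, the second fact gives (2.4). $\square$

## 3 Locating the optimal solutions of P via Barvinok's formula

For each vertex $v$ of $\Omega$, let the terms $i\in I_v$ form a formula for some translate of $K_v$. This holds in particular in any Barvinok formula for $\Omega$. Let $I$ be the disjoint union of the sets $I_v$, let $N:=|I|$ and $\ell:=\log_2(N+1)$, and write $v(i):=v$ for $i\in I_v$. Define

$$\bar a_i:=\sum_k\lceil u_{ik}'v(i)\rceil\,b_{ik},\qquad w_i(x):=\prod_{k=1}^n\max\{1,|u_{ik}'(x-v(i))|\}.\tag{3.1}$$

In the formulas behind (2.3) one has $\bar a_i=a_i$.

**Theorem 3.1.** *Let $\Omega$ be as in (1.1), and let the $N$ terms be as above.*

(a) *For every vertex $x$ of the integer hull and every $s\in[1/2,1)$,*

$$\sum_{i\in I}w_i(x)^{-s}\gtrsim(1-s)^n.\tag{3.2}$$

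(b) $V(\Omega)\lesssim N$.

(c) *There is a constant $C$, depending only on $n$, such that every vertex of the integer hull belongs to*

$$X:=\Big\{\bar a_i+\sum_kt_kb_{ik}\ \Big|\ i\in I,\ t\in\mathbf Z^n,\ \prod_k(1+|t_k|)\le CN\ell^n\Big\}.\tag{3.3}$$

*One has $|X|\lesssim N^2\ell^{2n-1}$, and $p^*=\max\{c'x\mid x\in X,\ Ax\le b\}$ for every $c$ for which $\mathbf P$ has an optimal solution.*

*Proof.* (a) We may assume that $x\in\operatorname{int}\Omega$. Indeed, dilate $\Omega$ by a factor $1+t$ about an interior point. As $A$ is integral, for small $t>0$ the new polyhedron has the same integer points, and they are all interior. It also has the same cones $K_v$, and (3.2) passes to the limit as $t\downarrow0$.

Consider the symmetric convex body $M:=(\Omega-x)\cap(x-\Omega)$. Since $x$ is a vertex of the integer hull, $M\cap\mathbf Z^n=\{0\}$. This is the reflection argument used in [10]. By John's theorem there is a matrix $T$ with $TB\subset M\subset\sqrt n\,TB$, where $B$ is the Euclidean unit ball. Put $\Delta:=|\det T|$.

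Let $h(u):=\sup_{y\in\Omega}u'(x-y)$. The cones $K_v^*$ tile the set where $h$ is finite, and $h(u)=u'(x-v)$ on $K_v^*$. Summing (2.4) over the vertices gives, for almost all $\eta\in\mathbf R^n$,

$$\Phi(\eta):=\int_{h<\infty}\mathrm e^{-h(u)-\mathbf iu'\eta}\,du=\sum_{i\in I}\frac{\epsilon_i}{\prod_ku_{ik}'(x-v(i)+\mathbf i\eta)},\qquad\mathbf i:=\sqrt{-1}.\tag{3.4}$$

At $\eta=0$ this is a formula of Filliman's type [12] for the volume of a polar body. We shall use a random imaginary shift to control the small denominators.

We first bound $\Phi$ from below. The set $H:=\{h\le1\}$ is the polar of $x-\Omega$, so the polar of $M$ is $\operatorname{conv}(H\cup-H)\subset H-H$. The polar of $M$ has volume $\gtrsim1/\Delta$, because $M\subset\sqrt n\,TB$. The Rogers–Shephard inequality $\operatorname{vol}(H-H)\le\binom{2n}n\operatorname{vol}H$ [18] then gives $\operatorname{vol}H\gtrsim1/\Delta$. By homogeneity of $h$,

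$$\int\mathrm e^{-h}=n!\operatorname{vol}H,\qquad\int h^2\mathrm e^{-h}=n(n+1)\,n!\operatorname{vol}H.$$

If $(n+1)\eta\in M$ then $|u'\eta|\le h(u)/(n+1)$. Using $\cos t\ge1-t^2/2$, we obtain

$$|\Phi(\eta)|\ge\tfrac12\,n!\operatorname{vol}H\gtrsim1/\Delta.\tag{3.5}$$

Now let $\eta:=T\zeta/(n+1)$ with $\zeta$ uniform in $B$, so that (3.5) always holds. Fix $i\in I$ and let $J:=\{k\mid|u_{ik}'(x-v(i))|<1\}$. Bound each denominator from below by its imaginary part if $k\in J$, and by its real part otherwise. The $i$-th term of (3.4) then has modulus at most

$$w_i(x)^{-1}\prod_{k\in J}|u_{ik}'\eta|^{-1}.$$

Apply Gram–Schmidt orthogonalization to the vectors $T'u_{ik}$, $k\in J$, and let $d_k$ be the resulting lengths. In corresponding orthonormal coordinates, $(T'u_{ik})'\zeta$ is $d_k\zeta_k$ plus a linear form in the earlier coordinates. Enlarge $B$ to the cube $[-1,1]^n$ and integrate from the last coordinate to the first. Since $\int_{-1}^1|d_kt+e|^{-s}dt\le2d_k^{-s}/(1-s)$ for all real $e$, this gives

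$$\mathbf E\prod_{k\in J}|u_{ik}'\eta|^{-s}\lesssim(1-s)^{-n}\Big(\prod_{k\in J}d_k\Big)^{-s}.\tag{3.6}$$

The basis $\{T'u_{ik}\}_{k=1}^n$ has determinant $\pm\Delta$, and its dual basis is $\{T^{-1}b_{ik}\}_{k=1}^n$. Jacobi's identity for complementary minors of the two Gram matrices gives

$$\prod_{k\in J}d_k=\Delta\det\Lambda,$$

where $\Lambda$ is the lattice generated by the vectors $T^{-1}b_{ik}$, $k\notin J$ (with $\det\Lambda=1$ in rank zero). As $TB\cap\mathbf Z^n=\{0\}$, the lattice $\Lambda$ has no nonzero point in $B$. Minkowski's theorem in its span gives $\det\Lambda\gtrsim1$, hence $\prod_{k\in J}d_k\gtrsim\Delta$.

The function $t\mapsto t^s$ is subadditive, so (3.4)–(3.6) yield

$$\Delta^{-s}\lesssim\mathbf E|\Phi(\eta)|^s\lesssim(1-s)^{-n}\Delta^{-s}\sum_{i\in I}w_i(x)^{-s},$$

which is (3.2).

(b) Take $s:=1-1/(2n)$. By summing (3.2) over the vertices $x$ of the integer hull, it suffices to show that $\sum_xw_i(x)^{-s}\lesssim1$ for each $i$.

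The vector $y$ with coordinates $y_k:=u_{ik}'(x-v(i))$ ranges over a subset of a translate of $\mathbf Z^n$. If $|y_k|$ is its largest coordinate in absolute value, then

$$w_i(x)^{-s}\le\prod_{l\ne k}\max\{1,|y_l|\}^{-sn/(n-1)}.$$

A line contains at most two vertices, so at most two of them share the values $(y_l)_{l\ne k}$. Since $sn/(n-1)>1$, the sum of the right side over all such values and all $k$ is $\lesssim1$.

(c) Take $s:=1-1/(2\ell)$. By (3.2), some $i$ satisfies $w_i(x)^s\lesssim N\ell^n$. Since $1/s\le1+1/\ell$ and $(N\ell^n)^{1/\ell}\lesssim1$, it follows that $w_i(x)\lesssim N\ell^n$.

Write $x=\bar a_i+\sum_kt_kb_{ik}$. Then $|t_k-y_k|<1$, so $\prod_k(1+|t_k|)\le3^nw_i(x)$, and $x\in X$ for a suitable $C$. The bound on $|X|$ holds because $\lesssim R\log^{n-1}(2R)$ integer vectors satisfy $\prod_k(1+|t_k|)\le R$. Finally, if $\mathbf P$ has an optimal solution, then some vertex of the integer hull is optimal. $\square$

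Theorem 3.1(b) involves neither $m$ nor the size of the data. For example, if all the cones $K_v$ are unimodular, the integer hull has at most a constant times as many vertices as $\Omega$.

Part (c) reaches cases that the test of [16] cannot. Suppose the linear relaxation has a unique optimal vertex. Lasserre's theorem, applied to the terms of that vertex alone, shows that $\rho^*$ is at least the value of the Gomory relaxation there. So his test can succeed only if that relaxation is exact, whereas (c) needs no such assumption.

The bound $CN\ell^n$ in (3.3) is optimal up to logarithms, already for $n=2$. Let $\Omega:=(-\frac12,-\frac12)+\mathbf R^2_+$, whose integer hull has the single vertex $0$. Starting from the dual cone $\mathbf R^2_+$, split $\operatorname{cone}(u_1,u_2)$ along $u_1+u_2$ as long as $\|u_1\|_1\|u_2\|_1<R$. Each pair of coprime integers occurs at most once as $(\|u_1\|_1,\|u_2\|_1)$, so the resulting formula has $N\lesssim R\log R$ terms. Yet in every term, the point $0$ has $\prod_k(1+|t_k|)\ge R/4$.

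## 4 Gomory relaxations and the shortest formula

Let $A_\sigma$ be a nonsingular $n\times n$ submatrix of $A$. The associated Gomory relaxation is

$$\mathbf G_\sigma\rightarrow\quad\max\{c'x\mid A_\sigma x\le b_\sigma,\ x\in\mathbf Z^n\}.\tag{4.1}$$

The relaxations of a program in equality form take this shape once the integer solutions of the equations are parametrized.

The integer hull in (4.1) is Gomory's *corner polyhedron*. Up to translation, it depends only on the class of $\lfloor b_\sigma\rfloor$ in the group $\mathbf Z^n/A_\sigma\mathbf Z^n$. Let $K:=\{y\mid A_\sigma y\le0\}$. If $v$ is uniform in $[0,1)^n$, then $\lfloor A_\sigma v\rfloor$ is uniform in this group. So $V_{\max}(K)$ and $V_{\rm av}(K)$ are the largest and the mean number of vertices of the $|\det A_\sigma|$ corner polyhedra.

The next result also covers cones with arbitrarily many facets.

**Theorem 4.1.** *Let $K\subset\mathbf R^n$ be a proper cone.*

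(a) *There is a decomposition (2.2) of $K$ with $\lesssim V_{\rm av}(K)$ unimodular cones. For fixed $n$, it can be computed in time polynomial in the input size of $K$.*

(b) *For every $v\in\mathbf R^n$,*

$$\beta(v+K)\asymp V_{\max}(K)\asymp V_{\rm av}(K)\asymp V_{\rm av}(K^*)\asymp d(K)\asymp d(K^*).\tag{4.2}$$

*For fixed $n$ and rational $v$, a formula for $v+K$ with $\lesssim\beta(v+K)$ terms can be computed in polynomial time.*

The construction triangulates $K$ and replaces each ray by a short integer vector, in the spirit of the reduction of modular symbols [1, 15]. The count uses caps and Macbeath regions, as in Bárány and Larman [3]. Bárány and Matoušek [4] applied these tools to the integer hull of a randomly rotated and translated body.

*Proof.* (a) Write $y\preceq\tilde y$ if $\tilde y-y\in K$. For $y\in K$, let

$$[y]:=\{w\mid-y\preceq w\preceq y\},\qquad R(y):=y+\tfrac13[y]=\{w\mid\tfrac23y\preceq w\preceq\tfrac43y\}.$$

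The set $[y]$ is compact, convex and symmetric, and it increases with $y$. If $R(y)$ meets $R(\tilde y)$, then $\tilde y\preceq2y$. Let $G$ be the set of primitive generators of the extreme rays of $K$, and put $\gamma:=2\,n!\,(8n)^n$.

*Step 1: a finite set of interior points.* We construct a finite set $Z_0\subset\operatorname{int}K$ with three properties:

(i) $\operatorname{vol}[q]\ge2^n$ for all $q\in Z_0$;

(ii) the sets $R(q)$, $q\in Z_0$, are pairwise disjoint;

(iii) if $\operatorname{vol}[y]=2^n$, then $\gamma g\preceq y$ for some $g\in G$, or $q\preceq8y$ for some $q\in Z_0$.

Write $K=\{y\mid\alpha_j'y\ge0\ \forall j\}$ with nonzero integer vectors $\alpha_j$. Let $S$ be the set of $y\in K$ such that $\operatorname{vol}[y]=2^n$ and $\gamma g\preceq y$ for no $g\in G$. In a representation of $y\in S$ as a nonnegative combination of $G$, all coefficients are below $\gamma$. Hence $[y]\subset[\gamma\sum_gg]$. Moreover $[y]$ has volume $2^n$ and lies in each slab $|\alpha_j'w|\le\alpha_j'y$. Therefore, for a polynomially bounded integer $E$, all $y\in S$ satisfy

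$$2^{-E}\le\alpha_j'y\le2^E\quad\text{for all }j.$$

The hyperplanes $\alpha_j'y=2^e$, with $e\in\mathbf Z$ and $|e|\le E$, cut this region into polynomially many cells when $n$ is fixed. Choose a rational point $w$ in each cell, and call $2w$ a candidate if $\operatorname{vol}[2w]\ge2^n$. Let $Z_0$ be a maximal set of candidates satisfying (ii).

If $y\in S$ lies in the cell of $w$, then $y\preceq2w\preceq4y$, so $2w$ is a candidate. By maximality, some $q\in Z_0$ satisfies $q\preceq4w\preceq8y$. This proves (iii).

*Step 2: a triangulation.* Let $Q:=\operatorname{conv}(Z_0\cup\gamma G)+K$. Then $0\notin Q$, and (iii) shows that $Q$ contains every $y\in K$ with $\operatorname{vol}[y]\ge16^n$.

A facet inequality of $Q$ is either homogeneous and valid on $K$, or of the form $u_F'y\ge1$. In the second case $u_F'g>0$ for all $g\in G$, so the facet $F$ is bounded. It follows that every ray of $K$ meets the union of the bounded facets exactly once. Triangulate the complex of bounded facets without adding vertices. All vertices of this triangulation belong to $Z_0\cup\gamma G$.

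For a bounded facet $F$, let $y_F$ be the centroid of the $(n-1)$-dimensional section $\{y\in K\mid u_F'y=1\}$. By the classical property of the centroid, if $w$ lies in this section then so does $y_F-(w-y_F)/(n-1)$. Hence

$$w\in K,\quad u_F'w\le1\quad\Longrightarrow\quad w\preceq ny_F.\tag{4.3}$$

Since $ty_F\notin Q$ for $t<1$, we have $\operatorname{vol}[y_F]\le16^n$. So $Y_F:=[ny_F]$ satisfies

$$\operatorname{vol}Y_F\le(16n)^n,\qquad[q]\subset Y_F\ \text{ for every vertex $q$ of }F.\tag{4.4}$$

There is also a reverse inclusion. With $C_0:=n(8n)^n$,

$$Y_F\subset C_0[q]\quad\text{for every vertex $q\in Z_0$ of }F.\tag{4.5}$$

To see this, let $w\in Y_F$ have norm $t>0$ with respect to $[q]$. Choose a linear form equal to $t$ at $w$ and bounded by $1$ on $[q]$. By Brunn's theorem, its kernel gives the largest of the parallel sections of $[q]$. The double cone with apexes $\pm w$ over this section therefore has volume at least $t\operatorname{vol}[q]/n$. It lies in $Y_F$, so (i) and (4.4) give $t\le C_0$.

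*Step 3: a signed decomposition.* For $q\in Z_0$, let $r(q)$ be the least $r$ such that $r[q]$ contains a nonzero integer vector, and let $\lambda(q)$ be such a vector. By (i) and Minkowski's theorem, $r(q)\le1$. For $q=\gamma g$, put $\lambda(q):=g$ and $r(q):=1/\gamma$. In both cases $\pm\lambda(q)/r(q)\in[q]$.

Choose $\xi\in\operatorname{int}K^*$ orthogonal to no $\lambda(q)$, and change signs so that $\xi'\lambda(q)>0$ for all $q$. This does not affect the labels $g\in G$. Project the triangulation radially onto $\Sigma:=\{y\in K\mid\xi'y=1\}$. Let $\psi$ be the map from $\Sigma$ to the hyperplane $\{\xi'y=1\}$ that is affine on each simplex and sends each vertex $q/\xi'q$ to $\lambda(q)/\xi'\lambda(q)$.

The vertices on the boundary of $\Sigma$ come from $\gamma G$, and $\psi$ fixes them. Thus $\psi$ is the identity on the boundary. Its degree is therefore $1$ at interior points of $\Sigma$ and $0$ outside $\Sigma$.

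Call a maximal simplex $\tau$ *regular* if its $n$ labels are linearly independent. Let $\epsilon_\tau$ be the sign of the Jacobian of $\psi$ on it. Computing the degree at a generic point gives

$$1_K=\sum_{\tau\text{ regular}}\epsilon_\tau\,1_{\operatorname{cone}\{\lambda(q)\,\mid\,q\text{ a vertex of }\tau\}}\quad\text{almost everywhere}.\tag{4.6}$$

*Step 4: counting the cones.* Let $\tau\subset F$ be regular, with vertices $q_1,\dots,q_n$. The cross-polytope with vertices $\pm\lambda(q_k)/r(q_k)$ lies in $Y_F$. Comparing volumes with (4.4),

$$1\le|\det(\lambda(q_1),\dots,\lambda(q_n))|\le\frac\gamma2\prod_kr(q_k).\tag{4.7}$$

So the determinant is at most $\gamma/2$. If it exceeds $1$, subdividing at a nonzero integer point of the half-open fundamental parallelepiped gives at most $n$ cones of smaller determinant. Hence each cone in (4.6) splits into $\lesssim1$ unimodular cones.

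Let $Z_1$ be the set of vertices of regular simplices. By (4.7),

$$r(q)\ge2/\gamma\quad\text{for all }q\in Z_1,\tag{4.8}$$

and in particular $Z_1\subset Z_0$. If $q,\tilde q\in Z_1$ are vertices of a common bounded facet, then $\tilde q\preceq C_0q$ by (4.4) and (4.5), so $R(\tilde q)\subset2C_0[q]$. The sets $R(\tilde q)$ are disjoint and have volume at least $(2/3)^n$, while $\operatorname{vol}[q]\le(16n)^n$. So each $q$ has $\lesssim1$ such neighbours, and belongs to $\lesssim1$ regular simplices. We have obtained a decomposition (2.2) with $\lesssim|Z_1|$ cones.

*Step 5: counting the vertices.* Let $W$ be the set of $y\in K$ that are vertices of $\operatorname{conv}(K\cap(y+\mathbf Z^n))$. Then $V(v+K)=|W\cap(\mathbf Z^n-v)|$, so $V_{\rm av}(K)=\operatorname{vol}W$.

Put $\delta:=1/(2\gamma C_0)$. Let $q\in Z_1$ be a vertex of the bounded facet $F$, and let $y\in\delta R(q)$, so that $u_F'y\le2\delta$. Suppose that $\tilde y\in K\cap(y+\mathbf Z^n)$ satisfies $u_F'\tilde y\le u_F'y$. By (4.3), both points lie between $0$ and $2\delta ny_F$ in the order $\preceq$. Then by (4.5),

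$$y-\tilde y\in2\delta Y_F\subset\gamma^{-1}[q],$$

and (4.8) forces $\tilde y=y$. Thus $y$ is the unique minimizer of $u_F$ on $K\cap(y+\mathbf Z^n)$, and $y\in W$.

So $W$ contains the disjoint sets $\delta R(q)$, $q\in Z_1$, and

$$V_{\rm av}(K)\ge(2\delta/3)^n\,|Z_1|.$$

With Step 4, this proves the bound in (a).

For fixed $n$, the arrangement, volumes, convex hulls and triangulation above are computed in polynomial time. Each $\lambda(q)$ is found by Lenstra's algorithm [17]: for each $k$, minimize $r$ subject to $\lambda\in\mathbf Z^n$, $\lambda_k\ge1$ and $|\alpha_j'\lambda|\le r\,\alpha_j'q$ for all $j$. The vector $\xi$ only has to avoid polynomially many hyperplanes. Hence the whole construction takes polynomial time.

(b) Apply Theorem 3.1(b) to an arbitrary translate of $K$, using the terms of a shortest formula for $v+K$. This gives $V_{\max}(K)\lesssim\beta(v+K)$. With (2.3) and part (a) for $K^*$, we get

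$$V_{\rm av}(K)\le V_{\max}(K)\lesssim\beta(v+K)\le d(K^*)\lesssim V_{\rm av}(K^*).$$

The same chain for $K^*$ gives $V_{\rm av}(K^*)\lesssim d(K)\lesssim V_{\rm av}(K)$. The inequalities form a cycle, which proves (4.2). To compute a formula, apply (a) to $K^*$ and dualize as in Section 2.2. $\square$

Two parts of (4.2) concern integer hulls alone. No corner polyhedron has more than a constant times the mean number of vertices over its group. Also, the mean number of vertices for a cone and for its dual have the same order.

We can now return to $\Omega$ and show that Theorem 3.1(b) is sharp for every normal fan.

**Corollary 4.2.** *Let $\Omega$ be as in (1.1). Then*

$$\beta(\Omega)\ \asymp\ \sum_vV_{\rm av}(K_v)\ \asymp\ \max_{t>0,\ w\in\mathbf R^n}V(t\Omega+w).\tag{4.9}$$

*For fixed $n$ and rational $b$, a Barvinok formula for $\Omega$ with $\lesssim\beta(\Omega)$ terms can be computed in polynomial time.*

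*Proof.* The first relation and the algorithm follow from Theorem 4.1(b) at each vertex. Since $t\Omega+w$ has the same cones $K_v$ as $\Omega$, Theorem 3.1(b) gives $V(t\Omega+w)\lesssim\beta(\Omega)$.

For the converse we use Gomory's argument for large right-hand sides [13]. There is a number $\rho$ such that, for all $y$ and $v$, the vertices of the integer hull of $y+K_v$ lie within distance $\rho$ of $y$. For large $t$, the balls of radius $\rho$ about the vertices of $t\Omega+w$ are disjoint, and in each of them $t\Omega+w$ coincides with its tangent cone. Hence

$$V(t\Omega+w)\ge\sum_vV(tv+w+K_v).$$

Averaging over $w\in[0,1)^n$ completes the proof. $\square$

By (4.9), bounds can be transferred between the two subjects. Suppose that $\Omega$ is simple, and let $D_v$ be the absolute determinant of the basis at $v$. Putting each basis in Hermite normal form and applying [10] to its corner polyhedra gives

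$$V(\Omega)\lesssim\beta(\Omega)\lesssim\sum_v(1+\log D_v)^{n-1}.$$

Only the determinants at the vertices of $\Omega$ enter this estimate. The simplices of [2] show that its exponent cannot be lowered for either quantity.

Finally, $\beta(\Omega)$ refers to formulas assembled vertex by vertex, and (4.9) needs this restriction. A polytope with a single integer point has an expression (1.2) with $2^n$ terms, however complicated its tangent cones are. For a Gomory relaxation, which has only one vertex, the minimum in Theorem 4.1 is over all expressions (1.2).
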